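\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{Shortest Schedules for Rerouting $k$ Flows\\ in Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers how to move $k$ unsplittable flows from their old paths to their new paths in as few asynchronous rounds as possible, without overloading a link. Amiri, Dudycz, Parham, Schmid and Wiederrecht solved this problem in linear time for two acyclic flow pairs. For more flows, the known efficient algorithms find a feasible schedule, but not a shortest one.

For every fixed $k\ge3$, we compute a shortest schedule on an \emph{acyclic} network of size $n$ in time $n^{k-2}\log^{O(1)}n$. In particular, three flows take near-linear time. The exponent is exact: under the Strong Exponential Time Hypothesis, time $O(n^{k-2-\varepsilon})$ is impossible for all $k\ge4$ and $\varepsilon>0$, even with unit demands and capacities $1$ and $2$.
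\end{abstract}

\section{Introduction}

The controller of a software-defined network changes routes by sending new forwarding rules to the switches. It cannot predict in which order these rules take effect. It therefore works in \emph{rounds}, and starts a round only when the previous one has been acknowledged. At every moment, each flow must reach its destination and each link must stay within its capacity. As every round costs time, the controller wants a \emph{shortest} schedule.

Amiri, Dudycz, Parham, Schmid and Wiederrecht~\cite{short} find one in linear time for two flows, provided that the old and new path of each flow form a DAG. Under this assumption alone, even feasibility is NP-hard for three flows~\cite{ceylan}. If the whole network is acyclic, feasibility can be decided in linear time for any fixed number of flows~\cite{dags}. How much more does a shortest schedule cost on these networks?

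\subsection{A Simple Example}\label{sec:example}

Take three unit flows, red, blue and yellow, and two links $e,f$ of capacity $2$. Red and blue must move from $e$ to $f$, and yellow from $f$ to $e$. No other link is shared. Initially, red may switch, and so may blue, but not both. Yellow has to wait for one of them. The valid orders are therefore red--yellow--blue and blue--yellow--red.

With two flows, all conflicts are precedence constraints, and it is best to make every switch as early as possible. The example shows that a third flow creates \emph{choices}. A network can contain many such choices, and their effects on the length of the schedule accumulate.

\subsection{Our Contributions}

We determine the running time exponent of the problem on acyclic networks, assuming the Strong Exponential Time Hypothesis (SETH) for the lower bound. Let $n$ be the size of the network. The notation $\Ot$ hides a factor $\log^{O(1)}n$, with constants depending on $k$.

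\begin{enumerate}
\item For every fixed $k\ge3$ and arbitrary demands and capacities, a schedule with at most $\ell$ rounds on an acyclic network can be found or ruled out in deterministic time $\Ot(n\ell^{k-3})$. A shortest schedule takes time $\Ot(n^{k-2})$ (Theorem~\ref{thm:main}).
\item Under SETH, the exponent $k-2$ cannot be lowered for any $k\ge4$ (Theorem~\ref{thm:lower}). Thus near-linear time is possible on acyclic networks exactly for $k\le3$.
\end{enumerate}

For comparison, direct dynamic programming over the blocks of~\cite{dags} takes time $O(n\ell^k)$, and $\ell$ can be linear in $n$. Our algorithm removes three factors of $\ell$.

Theorem~\ref{thm:main} assumes that the whole network is acyclic, while~\cite{short} assumes this only for each flow pair. Some further restriction is unavoidable for $k\ge3$ unless $\mathrm P=\mathrm{NP}$~\cite{ceylan}. We also record a simple linear-time algorithm for any number of acyclic pairs whose union may have cycles, provided that only one flow moves onto each link that can be overloaded (Theorem~\ref{thm:onesided}). This covers all two-flow instances of~\cite{short}.

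\subsection{Paper Organization}

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:cyclic} treats networks with cycles. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

\section{The Formal Model}\label{sec:model}

We use the model of~\cite{short}. Arithmetic on demands and capacities has unit cost.

\begin{definition}[Update Flow Network]
An \textbf{update flow network} is a directed graph $(V,E)$ with a source $s$, a terminal $t$, capacities $c(e)$, and $k$ \textbf{flow pairs} $P_i=(F_i^o,F_i^u)$ of demand $d_i$. Here $F_i^o$ and $F_i^u$ are the \emph{old} and the \emph{new} $s$--$t$ path. The graph is the union of these paths. The old paths together respect the capacities, and so do the new paths. A pair is \textbf{acyclic} if $F_i^o\cup F_i^u$ is, and the network is acyclic if $(V,E)$ is. We put $n=|V|+|E|$.
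\end{definition}

\begin{definition}[Valid Update Sequence]
An \textbf{update} is a pair $(v,P_i)$. Until it is resolved, $v$ forwards flow $i$ along its outgoing edge in $F_i^o$, if there is one. Afterwards it uses its outgoing edge in $F_i^u$, if there is one. A set of resolved updates is \textbf{consistent} if every flow is forwarded from $s$ to $t$ and the resulting $k$ paths respect the capacities. An \textbf{update sequence}, or schedule, is an ordered partition of the updates into \textbf{rounds}. It is \textbf{valid} if each subset of each round, together with all earlier rounds, is consistent.
\end{definition}

The two paths of an acyclic pair visit their common vertices in the same order. Following~\cite{dags}, we call the part between two consecutive common vertices a \emph{block}. It has a start vertex, an old segment and a new segment. A block \emph{leaves} an edge that lies only on its old segment, and \emph{enters} an edge that lies only on its new segment.

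Fix $\ell$ and regard each block as a variable in $[\ell]=\{1,\dots,\ell\}$, the round in which its start is updated. We call the constants $1$ and $\ell$ the \emph{walls}. A \emph{clause} is a condition
\[
\min A<\max B,
\]
where $A$ and $B$ are disjoint nonempty sets of variables and walls. The network has the following clauses.
\begin{enumerate}
\item[(i)] $1<b$ if the new segment of $b$ has an inner vertex, and $b<\ell$ if its old segment has one.
\item[(ii)] $\min A<\max B$ whenever the blocks in $A$ leave an edge $e$, those in $B$ enter $e$, and their demands, together with those of the pairs having $e$ on both paths, exceed $c(e)$.
\end{enumerate}

The next lemma restates the block lemmas of~\cite{dags,short} in this language.

\begin{lemma}\label{lem:clauses}
If all pairs are acyclic, a valid update sequence with at most $\ell$ rounds exists if and only if the clauses have a solution in $[\ell]$.
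\end{lemma}
\begin{proof}
A flow takes the old segment of a block until the start is updated, and the new segment afterwards. So it is never interrupted if and only if the inner vertices of each new segment are updated in earlier rounds than its start, and those of each old segment in later rounds. This requires (i). Given (i), it is achieved by using rounds $1$ and $\ell$ for these vertices. Updates other than those of starts and inner vertices have no effect.

The blocks that leave or enter an edge belong to different pairs. Hence its worst load in round $r$ comes from the leaving blocks of value at least $r$, the entering blocks of value at most $r$, and the pairs that always use it. An overload involves both leaving and entering blocks, as the old and the new routing are valid. So an overload occurs if and only if $\max B\le r\le\min A$ for some $r$ and some $A,B$ as in (ii).
\end{proof}

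\section{A Fast Scheduling Algorithm for $k$ Flows}\label{sec:alg}

In this section the network is acyclic, $k\ge3$ is fixed, and $m=k-1$. We assume $2\le\ell=O(n)$. Indeed, $\ell=1$ can be checked directly, and a feasible instance needs at most two more rounds than it has blocks.

We view a solution as a motion of $m$ tokens on the line $[\ell]$, and maintain the reachable positions implicitly. While all tokens keep their directions, nothing has to be stored. When a token turns or jumps, its old position is forgotten, and we need the possible positions of the other $m-1$ tokens. The main task is to list these as $\Ot(\ell^{m-2})$ line segments per step, on average.

\subsection{Token Programs}

\begin{definition}[Program, Run]
A \textbf{program} is a sequence of steps on $m$ \textbf{tokens}, each of which holds one \emph{current} variable at any time. In a step, a prescribed token, the \emph{mover}, replaces its variable $x$ by a fresh variable $x'$. The other tokens \emph{rest}. The step carries clauses on $x$, $x'$, the resting variables and the walls. It may also carry \textbf{tests}. A test demands that some $u\in[\ell]$ satisfies given clauses on $u$, the walls and the variables current after the step. A \textbf{run} assigns values in $[\ell]$ to the variables so that all clauses and tests hold.
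\end{definition}

\begin{lemma}\label{lem:program}
In linear time, the clauses of the network can be turned into an equivalent program with $m$ tokens and $O(n)$ steps of constant size.
\end{lemma}
\begin{proof}
Sweep the nonterminal vertices in topological order. At a vertex $v$, each pair has exactly one block that starts no later than $v$ and ends after $v$. The clauses of the edges leaving $v$ involve only these $k$ blocks. Exchanging blocks one at a time gives $k$-sets $B_1,\dots,B_h$, where consecutive sets differ in one element. Each block occurs in consecutive sets, and the blocks of each clause lie in one set.

Put $S_i=B_i\cap B_{i+1}$, and choose any $m$-sets $S_0\subset B_1$ and $S_h\subset B_h$. Begin with a dummy step after which $S_0$ is current. If $S_{i-1}\ne S_i$, then $B_i$ and its clauses form a step. Otherwise the element of $B_i\setminus S_i$ occurs in no other set, and the clauses of $B_i$ form a test of the preceding step. Discard duplicate clauses and tests.
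\end{proof}

We use one letter for a token, its current variable and the value of that variable. \emph{Reflection} means replacing each value $x$ by $\ell+1-x$ and exchanging the sides of every clause.

\begin{definition}[Pattern]
A \textbf{pattern} gives, for each time, a linear order of the tokens and walls, with $1$ first and $\ell$ last. A step preserves the relative order of the resting tokens. The pattern also labels each step \emph{up}, \emph{down} or \emph{jump}, and only a jump may change the order. A run \textbf{follows} the pattern if
\begin{itemize}
\item the values are nondecreasing along each order;
\item $x<x'$ in each up step, and $x'<x$ in each down step;
\item in a jump that keeps the order, each clause of the step is witnessed by an inequality $a<b$ with $a\in A$, $b\in B$ and $\{a,b\}\ne\{x,x'\}$.
\end{itemize}
\end{definition}

Every run follows some pattern: break ties by a fixed order of the tokens, and use the label jump when the order changes or $x=x'$. From now on a run comes with a pattern, and ``above'' and ``below'' refer to its orders.

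A pattern defines a digraph on the variables and walls. There is an \emph{order arc} $a\to b$ if $a$ is below $b$ at some time. There is a \emph{label arc} $x\to x'$ for each up step, and $x'\to x$ for each down step. Write $a\preceq b$ if $b$ is reachable from $a$; this implies $a\le b$. When a variable is created, all its neighbours were current just before, and its in-neighbours were below its out-neighbours. Hence the digraph is acyclic, and later steps do not change $\preceq$ among earlier variables.

\begin{lemma}\label{lem:perturb}
Give new integer values to the variables of a run. Suppose that each order arc $a\to b$ gets a difference of at least $\min(2,b-a)$, where $b-a$ is its old difference, and that each label arc keeps a positive difference. Then the new values form a run with the same pattern.
\end{lemma}
\begin{proof}
Orders and directions are respected. Strict inequalities along arcs are preserved. So is a strict inequality between $x$ and $x'$ in a jump that changes the order, since a resting token lies between them. In other jumps this inequality is not needed. Hence the clauses hold.

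If the witness $u$ of a test equals a current variable or a wall, let it move along with that element. Otherwise it lies strictly between two consecutive elements of the order. They still differ by at least $2$, so $u$ can again be placed between them.
\end{proof}

We use this lemma whenever we modify a run. It also applies to any interval of steps, viewed as a program of its own.

\subsection{Loose and Tight Phases}

A \emph{phase} is a maximal interval of steps with the same mover. Let phase $j$ have $L_j$ steps and mover $z$. Let $N_j$ be the set of variables created from the previous move of $z$, inclusive, up to the start of phase $j$. If $z$ has not moved before, $N_j$ consists of all variables present by then. Put $\lambda_j=|N_j|+L_j$. The sets $N_j$ belonging to one mover are disjoint, so
\begin{equation}\label{eq:sum}
\lambda_j\ge L_j+1,\qquad \sum_j\lambda_j=O(n).
\end{equation}

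Consider a pattern up to the start of phase $j$. For a resting token $y$, let $y^+$ and $y^-$ be the next resting token or wall above and below it. The upper and lower \emph{shadows} of $y$ are
\[
M^+(y)=\{w: y\preceq w,\ y^+\not\preceq w\},\qquad
M^-(y)=\{w: w\preceq y,\ w\not\preceq y^-\}.
\]
They contain the variables that may have to give way when $y$ is moved.

\begin{lemma}\label{lem:raise}
Consider a run up to the start of phase $j$. If $|M^+(y)|\le g$ and $y<h\le y^+-6g$, then $y$ can be set to $h$ without changing the pattern or the other resting tokens. The mover $z$ becomes $\max(z,h+2g)$ if it is directly above $y$, and is unchanged otherwise.
\end{lemma}
\begin{proof}
Sort $M^+(y)$ topologically. Choose offsets $\rho(w)\in[0,4g]$ that grow by at least $2$ along this order, with $\rho(y)=0$, and with $\rho(z)=2g$ if $z\in M^+(y)$. Replace each $w\in M^+(y)$ by $\max(w,h+\rho(w))$. Every arc leaving the shadow ends at a value of at least $y^+\ge h+4g+2$. So Lemma~\ref{lem:perturb} applies.
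\end{proof}

Phase $j$ is \emph{loose} for the pattern if some shadow is contained in $N_j$, and \emph{tight} otherwise. The first phase of each token is loose. Tightness arises only when two neighbouring tokens approach each other.

\begin{lemma}\label{lem:tight}
Let phase $j$ be tight. Up to reflection, the previous move of $z$ is an up step, all steps between it and phase $j$ are down steps of tokens above $z$, and the mover of phase $j-1$ is directly above $z$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the previous move of $z$. By reflection, assume that it is not a down step. Call the $m-1$ variables resting in $\sigma$ \emph{inputs}. An arc leaving $N_j$ ends in an input or a wall. An arc entering $N_j$ starts in an input or a wall, or is the label arc of $\sigma$.

A shadow of $y$ contains every directed path between $y$ and one of its elements. No shadow is contained in $N_j$. Hence each $M^+(y)$ contains a path $Q_y$ from $y$ to an input $a_y$, where we take $a_y=y$ if $y$ has not moved since $\sigma$. The upper shadows are pairwise disjoint, so $y\mapsto a_y$ is a bijection onto the inputs.

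Let $v$ be the lowest resting token that has moved since $\sigma$. Suppose that $M^-(v)$ contains an input $a_y$, so that $y\preceq a_y\preceq v$. If $y=v$, then $a_y=v\in N_j$, which is false. Otherwise $y$ is below $v$ and has not moved, so $a_y=y\preceq v^-$, which is false as well. Therefore $M^-(v)$ contains the label arc of $\sigma$. This means that $\sigma$ is an up step and that $z$ is directly below $v$.

All nontrivial paths $Q_y$ start above $z$, so they avoid the variable $z$. At each time after $\sigma$, each $Q_y$ contains a current variable, because it leads from a variable current now to one current just after $\sigma$. By disjointness it contains exactly one, and all current variables except $z$ are covered. Consider a step after $\sigma$ that replaces $x$ by $x'$. Follow the path through $x'$ onwards to the first variable created before this step. That variable cannot be current together with $x'$. So it is $x$, and it is reached by the label arc $x'\to x$. Thus the step is a down step, and the order has not changed since $\sigma$.

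Finally, let $v'$ be the mover of phase $j-1$. Its in-neighbours are the current elements below it. If $v'\ne v$, then $z$ is not directly below $v'$, so $M^-(v')=\{v'\}\subseteq N_j$. This contradicts tightness.
\end{proof}

The \emph{couple} of a tight phase $j$ consists of the movers of phases $j-1$ and $j$. We write $p$ for the lower and $q$ for the upper one. We name a shadow by its direction and the rank of its token among the resting tokens.

\begin{lemma}\label{lem:couple}
Let phase $j$ be tight.
\begin{enumerate}
\item[(a)] At its start, $(p,q)$ can be replaced by any $(p',q')$ with $p\le p'\le q'-2$ and $q'\le q$. The pattern and all other values are kept.
\item[(b)] If phase $j-1$ is tight too, it has the same couple.
\item[(c)] Each shadow at phase $j$ has at most $\lambda_{j-1}$ more elements than the shadow of the same name at phase $j-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
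By reflection, let $z=p$. By Lemma~\ref{lem:tight}, the tokens above $p$ have only moved down since $p$ was created. So each out-neighbour $w$ of $p$ satisfies $q\preceq w$. Since $q$ has just been created by a down step, each of its in-neighbours satisfies $w\preceq p$. With Lemma~\ref{lem:perturb}, this gives (a).

It also shows that the sets reachable from $p$ and from $q$ differ only in $p$, and that the sets reaching them differ only in $q$. So exchanging $p$ for $q$ among the resting tokens changes each shadow by at most one element. Phase $j-1$ adds $L_{j-1}$ variables, and (c) follows.

If (b) failed, the couple of phase $j-1$ would consist of $q$ and the token above it. By Lemma~\ref{lem:tight} for phase $j-1$, the last up step before that phase would be a move of $q$. By the same lemma for phase $j$, it is a move of $p$.
\end{proof}

Place the phases, in order, at the leaves of a balanced binary tree. The \emph{weight} of a node is the sum of $\lambda_j$ over its leaves. By~\eqref{eq:sum}, all weights add up to $\Ot(n)$.

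Let phase $j$ be tight, and let $j'$ be the last loose phase before it. By Lemmas~\ref{lem:tight} and~\ref{lem:couple}(b), phases $j',\dots,j-1$ consist of up steps of $p$ and down steps of $q$. Let $W$ be the weight of the lowest common ancestor of $j'$ and $j$. Take a shadow that witnesses the looseness of $j'$. By Lemma~\ref{lem:couple}(c), the shadow of the same name at phase $j$ has size at most
\begin{equation}\label{eq:shadow}
\lambda_{j'}+(\lambda_{j'}+\dots+\lambda_{j-1})\le 2W.
\end{equation}

The algorithm remembers the following summary of a pattern.

\begin{definition}[Mode]
The \textbf{mode} of a pattern at a given time consists of:
\begin{enumerate}
\item the current order;
\item the first label of the phase containing the last step, and whether all labels of that phase so far agree;
\item the restriction of $\preceq$ to the variables that are current now, or were current just before the latest move of some token;
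\item for the last loose phase $j'$ starting no later than now, the first name of a shadow contained in $N_{j'}$, and the lowest common ancestor of $j'$ and the phase containing the next step.
\end{enumerate}
\end{definition}

There are $O(\log n)$ modes at each time. A shadow is contained in $N_j$ exactly if it contains no variable that was current just before the previous move of $z$. So item~3 decides looseness. It follows that the mode after a step is determined by the mode before it, the label and the new order.

At a given time, let $R(\mu)\subseteq[\ell]^m$ be the set of current value tuples of runs of the steps so far that have mode $\mu$.

\subsection{Open Phases}

Write $\mathbf y\in[\ell]^{m-1}$ for the values of the resting tokens of a phase. Its \emph{gaps} are the differences between consecutive members of the sorted list of $\mathbf y$ and the walls. It is \emph{$g$-spread} if all gaps are at least $g$. For each $g\ge0$, only $O(\ell^{m-2})$ tuples have smallest gap exactly $g$.

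A phase of a run is \emph{open} if $\mathbf y$ is $1$-spread, its steps are all up or all down, and the mover ends at distance at least $3$ from the next token or wall in that direction. Otherwise it is \emph{closed}. A \emph{glide} is a run of an interval of steps without jumps, in which no token moves both up and down, and all tokens and walls have distinct values after each step.

\begin{lemma}\label{lem:glide}
Every run of the first $j$ phases can be changed, keeping its pattern and final values, so that each maximal sequence of open phases is a glide.
\end{lemma}
\begin{proof}
Among all runs with this pattern and these final values, take one with the fewest open phases. Values are distinct after each step of an open phase. Suppose that a token changes direction within a sequence of open phases. Among the variables at which this happens, choose one, $x$, that is current for the shortest time. By reflection, it is created by an up step and replaced by a down step.

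By this choice, the token or wall directly above $x$ moves in at most one direction while $x$ is current. Its least value $h$ in this period is therefore attained when $x$ is created, or at the end of one of its own down phases. Either moment ends an open phase in which one of the two approached the other. Thus $x\le h-3$. All out-neighbours of $x$ have value at least $h$, so we may set $x=h-2$. This closes that phase and affects no phase outside the sequence, a contradiction.
\end{proof}

A \emph{zone} is a set of integer tuples defined by bounds on coordinates and on differences of two coordinates. Projections and compositions of zones of constant dimension are zones, computable in constant time by eliminating variables.

\begin{lemma}\label{lem:oracle}
While the phase boundaries are visited in order, the following operations can be supported in amortized time $\Ot(1)$, after $\Ot(n)$ preprocessing.
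\begin{itemize}
\item Store a zone, with a mode, at the present boundary.
\item Given a mode and a zone at the present or an earlier boundary, decide whether one of its points is reached in that mode from a stored point.
\end{itemize}
The answer is yes if a possibly empty glide does so, and no if no run does so.
\end{lemma}
\begin{proof}
Fix the order and a direction for each token. In a step of a glide the order of all $m+1$ variables is known, so each clause is equivalent to one strict inequality. Now consider a test. The current values and the walls are distinct and in known order. So each clause of the test is decided by the order, or bounds $u$ from one side by a known element. Hence the test amounts to difference constraints, and the glides over any interval of steps form a zone on the start and end values. The final mode depends only on the initial mode and the directions. We precompute these zones and mode maps for dyadic intervals. Those of any interval then follow in time $\Ot(1)$.

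When a dyadic group of boundaries is complete, map its zones to its last boundary by glides, once for each of the $2^m$ choices of directions. A query splits the past into $O(\log n)$ such groups. It pulls its zone back to the end of each group, for all modes and directions, and asks whether the result meets a zone of the group with that mode.

Two zones $Z,Z'$ meet exactly if the union of their constraint graphs has no negative simple cycle. This is a constant number $D$ of inequalities $\phi(Z)+\psi(Z')\ge0$, one for each cycle and each assignment of its arcs to $Z$ or $Z'$. So it is an orthogonal range emptiness query. For $N$ points in dimension $D$, a range tree is built in time $O(N\log^DN)$ and answers such queries in time $O(\log^DN)$~\cite{bentley}. We only store polynomially many zones, and each belongs to $O(\log n)$ groups.
\end{proof}

At time $0$ we store the sets $R(\mu)$, which are zones. We then maintain the following invariant.
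\begin{quote}
$(*)$ The zones stored with mode $\mu$ after a phase are contained in $R(\mu)$. They cover the final tuples of all runs with mode $\mu$ in which this phase is closed.
\end{quote}
By Lemmas~\ref{lem:glide} and~\ref{lem:oracle}, we can then decide in time $\Ot(1)$ whether a zone meets $R(\mu)$. By binary search we can also minimize or maximize a coordinate over the intersection. We call all of these operations \emph{queries}.

\subsection{Closed Phases}

Fix phase $j$ and write $L=L_j$. An \emph{outcome} of the phase is a final mode together with a final value of the mover.

\begin{lemma}\label{lem:simulate}
After $\Ot(L)$ preprocessing, the following holds for every initial mode $\mu$ and every $\mathbf y$ with smallest gap $g$.
\begin{enumerate}
\item[(a)] A set of start values of the mover has the same outcomes as its two smallest and two largest elements together.
\item[(b)] If $g\ge10L$, the outcomes of a start value $x$, written as offsets from $x$, $\mathbf y$ and the walls, depend only on $\mu$ and on the distances from $x$ to its two neighbours, truncated at $5L$.
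\item[(c)] The outcomes of a start value form $\Ot(1)$ intervals. They can be computed in time $\Ot(1+L/(g+1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Any other start value lies between the second smallest and the second largest, and all three lie strictly between the neighbours of the mover. Replace it by the second largest if the first step is down, and by the second smallest otherwise. The inequalities needed by this step are kept.

(b) Consider any piece of $h$ steps of the phase. Whether it can lead from $(\mu,x)$ to $(\mu',x')$ depends only on the two modes, the order of $x,x',\mathbf y$ and the walls, and their consecutive differences truncated at $2h$. Indeed, there are at most $h-1$ other values. Within a difference of at least $2h$ they can be placed at distance $2$ from each other and from the ends, and Lemma~\ref{lem:perturb} applies. A difference of at least $5h$ offers $x'$ all positions near either end, as well as positions far from both. This proves (b) for every piece, with $h$ in place of $L$.

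(c) In a single step, a value $x'$ is allowed or not according to its comparisons with $x$ and with the integers within distance $1$ of $\mathbf y$ and the walls. This gives $O(1)$ intervals. By the argument for (a), only four values per mode must be passed to the next step.

For each dyadic piece, of length $h$ say, tabulate the outcomes for $10h$-spread tuples as in (b). At most one of the two distances is below $5h$, so the table has $\Ot(h)$ entries. Each entry is obtained from the tables of the two halves, using one evenly spread tuple. (If no $10h$-spread tuple exists, the table is not needed.) Given $\mathbf y$, cut the phase into $\Ot(1+L/(g+1))$ pieces that are single steps or dyadic with $10h\le g$, and apply them in turn.
\end{proof}

Now let $\mathbf y$ be $20\lambda_j$-spread, and let the mover start at $x_0$ between its neighbours $\lo$ and $\hi$. Put $K=L+2\le2\lambda_j$. Let $(\kappa,\kappa')=(K,2)$ if the first label is down, and $(\kappa,\kappa')=(2,K)$ otherwise. The \emph{type} of a run of the phase consists of its first label and the numbers
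\[
i=\min(x_0-\lo,\kappa),\qquad i'=\min(\hi-x_0,\kappa').
\]
There are $O(L)$ types.

\begin{lemma}\label{lem:closed}
Such a run, if closed, can be changed to start from any $x\in[\lo+i,\hi-i']$, keeping its pattern and outcome.
\end{lemma}
\begin{proof}
By reflection, let the first label be up or jump. Let $x_0,\dots,x_L$ be the values of the mover. If $x<x_0$, then $i=2$, and it suffices to replace $x_0$ by $x$. If $x>x_0$, then $i'=K$. Let $r$ be maximal such that the first $r$ labels are up. For $0\le h\le r$, replace $x_h$ by $\max(x_h,x+h)$. As $x+h\le\hi-2$, Lemma~\ref{lem:perturb} applies. The value $x_L$ is unchanged, because either $r<L$, or $x_L\ge\hi-2$ by closedness.
\end{proof}

So the closed outcomes of a mode and a type can be computed from one start value within distance $K$ of $\lo$ or $\hi$. By Lemma~\ref{lem:simulate}, they form $\Ot(1)$ intervals whose ends have fixed offsets from $\mathbf y$ and the walls. They are reachable for every tuple in
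\[
U=\{\mathbf y \text{ $20\lambda_j$-spread}:\ (\mathbf y,x)\in R(\mu)\text{ for some }x\in[\lo+i,\hi-i']\},
\]
where $R(\mu)$ is taken at the start of the phase.

In a tight mode, some types can be omitted. Suppose that $z=p$ and $i<\kappa$. By Lemma~\ref{lem:couple}(a), the start value $\hi-K$ is reachable too. By Lemma~\ref{lem:closed} it gives the same outcome, now with $i=\kappa$. So only the types with $i=\kappa$ are \emph{needed}. If $z=q$, only those with $i'=\kappa'$ are needed. In a loose mode, all types are needed.

\begin{lemma}\label{lem:cover}
Using queries up to the start of the respective phase, each set $U$ can be written as a union of axis-parallel segments. The total time, over all phases, modes and needed types, is $\Ot(n\ell^{m-2})$.
\end{lemma}
\begin{proof}
There are $\Ot(n)$ sets $U$, so we may spend $\Ot(\ell^{m-2})$ time on each without further accounting.

\emph{Spread tuples.} Let $g=\lambda_j$ if $\mu$ is loose. Otherwise let $g=2W$, where $W$ is the weight of the node recorded in $\mu$. By looseness or by~\eqref{eq:shadow}, the shadow named by $\mu$ has size at most $g$ in every pattern with this mode. Say it is $M^+(y)$. Fix the other resting tokens. The values of $y$ that respect the order and make $\mathbf y$ $20g$-spread form an interval. Since $i,i'\le2g$, Lemma~\ref{lem:raise} shows that $U$ is closed upwards within this interval. One minimization query finds this part of $U$. There are $O(\ell^{m-2})$ such lines, so loose modes are settled.

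\emph{The remaining tuples.} Let $\mu$ be tight, and by reflection let $z=p$. Write $\mathbf y=(\alpha,v)$, where $v$ is the value of $q$ and $\alpha$ lists the $m-2$ tokens outside the couple. Let $\alpha^-$ and $\alpha^+$ be the neighbours of the couple. Let $X(\alpha)$ be the set of $v\in[\alpha^-,\alpha^+]$ for which $(\alpha,v)$ is not $40W$-spread. Let $X'(\alpha)$ be the set of integers within distance $4W$ of $X(\alpha)$. It consists of at most two intervals, and
\begin{equation}\label{eq:X}
\sum_\alpha|X'(\alpha)|=O(W\ell^{m-2}).
\end{equation}

Let $j_0$ be the first phase in the right subtree of the recorded node, so that $j'<j_0\le j$. A run with mode $\mu$ has a tight mode $\mu_0$, with the same couple, at the start of $j_0$. From there to the start of $j$, it makes $P$ up steps of $p$, $Q$ down steps of $q$, and no others. The numbers $P,Q$ are fixed by the program. We treat separately each of the $O(\log n)$ such modes $\mu_0$ that these labels turn into $\mu$.

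Fix $\alpha$. With $R(\mu_0)$ taken at the start of $j_0$, define
\[
f(x)=\max\{b:\ (\alpha,a,b)\in R(\mu_0),\ a\le x\},\qquad V_r=\{x:\ f(x)\ge x+r\}.
\]
Here $a,b$ are the values of $p,q$, and $\max\emptyset=-\infty$. We tabulate $f$ on $X'(\alpha)$ by queries, once per node, mode $\mu_0$ and orientation. By~\eqref{eq:X}, all tables together take time $\Ot(n\ell^{m-2})$.

Let $v\in X(\alpha)$ be such that $(\alpha,v)$ is $20\lambda_j$-spread. Put $r=P+Q+i'$ and $x=v-i'-P$. Both $x$ and $x-4$ lie in $X'(\alpha)$. We make two observations.

First, if $(\alpha,v)\in U$ is witnessed by a run through $\mu_0$, then $x\in V_r$. Indeed, this run has $a+P\le v-i'$ and $b-Q\ge v$, that is, $a\le x$ and $b\ge x+r$.

Second, suppose that $x-4\in V_{r+6}$, and that the $P+Q$ steps have at least one run with these labels and this order. Then $(\alpha,v)\in U$. Indeed, some $(a,b)$ with $a\le x-4$ and $b\ge v+Q+2$ is reachable. By Lemma~\ref{lem:couple}(a), so is $(x-2,v+Q)$. From there, let each step move by one unit, ending in $(v-i'-2,v)$. All order arcs in these steps have difference at least $2$. So by Lemma~\ref{lem:perturb} this is a run, and in fact a glide. Finally, $v-i'-2\ge\alpha^-+i$ because $(\alpha,v)$ is $20\lambda_j$-spread.

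Accordingly, if a glide with these labels exists, we output the intervals of those $v$ with $x-4\in V_{r+6}$. In any case, we test by a query each $v$ with $x\in V_r$ and $x-4\notin V_{r+6}$. By the two observations, this outputs only points of $U$, and all those witnessed through $\mu_0$.

\emph{Accounting.} Put $\nu_r=|V_r\cap X'(\alpha)|$, which is nonincreasing in $r$. As $f$ is nondecreasing, $x\in V_{r+1}$ implies $x+1\in V_r$. Hence each maximal interval of $V_r$ loses its right end in $V_{r+1}$. So $V_r\cap X'(\alpha)$ has at most $\nu_r-\nu_{r+1}+2$ maximal intervals. Also $V_{r+6}+4\subseteq V_r$, so at most $\nu_r-\nu_{r+6}+8$ points are tested. With range minima and maxima of $f(x)-x$, the intervals are listed in time $\Ot(1)$ each. The cost for $\alpha$ is therefore $\Ot(1+\nu_r-\nu_{r+7})$.

For a fixed table, a phase uses each $r$ only $\Ot(1)$ times, since each $i'$ occurs in $O(1)$ needed types. Phase $j$ uses $r$ only if $0\le r-(P+Q)\le L_j+2$, and $P+Q$ grows by $L_j$ from phase $j$ to the next. So at most four phases use $r$. The terms $\nu_r-\nu_{r+7}$ thus telescope to $\Ot(|X'(\alpha)|)$. Summing~\eqref{eq:X} over the tree completes the proof.
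\end{proof}

\subsection{The Algorithm}

\noindent\textbf{Algorithm 1. $k$-Flow DAG Update in $\ell$ Rounds}

\noindent\textbf{Input:} an acyclic update flow network and a bound $\ell$.
\begin{enumerate}
\item Build the program of Lemma~\ref{lem:program} and store the initial zones.
\item For each phase $j$ in order, and each mode $\mu$ at its start:
\begin{enumerate}
\item[i] For each $\mathbf y$ that is not $20\lambda_j$-spread, query the two smallest and two largest $x$ with $(\mathbf y,x)\in R(\mu)$. Compute their outcomes and store them as zones.
\item[ii] For each needed type, list the segments of $U$. For each segment and each interval of closed outcomes of this type, store the zone that they define.
\end{enumerate}
\item Accept if some $R(\mu)$ is nonempty after the last phase.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $k\ge3$. On an acyclic update flow network with $k$ flow pairs, a valid update sequence with at most $\ell$ rounds can be found, or shown not to exist, in time $\Ot(n\ell^{k-3})$. A shortest valid update sequence can be found, or infeasibility reported, in time $\Ot(n^{k-2})$.
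\end{theorem}
\begin{proof}
We check $(*)$ by induction. By Lemma~\ref{lem:simulate}, Step~2.i stores exactly the reachable tuples whose resting part is not $20\lambda_j$-spread. By Lemma~\ref{lem:closed}, Step~2.ii stores only reachable tuples. It covers every remaining closed run, because such a run can be taken to have a needed type, and its resting part lies in the corresponding set $U$. So the answer is correct by Lemmas~\ref{lem:clauses} and~\ref{lem:program}.

In phase $j$, Step~2.i takes time
\[
\sum_{0\le g<20\lambda_j}O(\ell^{m-2})\cdot\Ot\Bigl(1+\frac{L_j}{g+1}\Bigr)=\Ot(\lambda_j\ell^{m-2}).
\]
Together with~\eqref{eq:sum} and Lemma~\ref{lem:cover}, this gives $\Ot(n\ell^{m-2})=\Ot(n\ell^{k-3})$ in total.

To recover a run, find a final mode and tuple by queries, and go backwards through the phases. In each phase $\mathbf y$ is known. Query the four extreme start values of each mode, simulate the phase step by step as in Lemma~\ref{lem:simulate}, and trace back the desired outcome. This takes time $\Ot(L_j)$. Each test then yields a witness in constant time, and Lemma~\ref{lem:clauses} gives the update sequence. The least $\ell=O(n)$ is found by binary search.
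\end{proof}

\section{A Matching Lower Bound for More Flows}\label{sec:lower}

This section shows that the exponent of Theorem~\ref{thm:main} is optimal under SETH~\cite{seth}. We use the following consequence of SETH: for no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables and $M$ disjunctions be decided in time $2^{(1-\delta)\nu}M^{O(1)}$.

\begin{theorem}\label{thm:lower}
Fix $k\ge4$ and $\varepsilon>0$. Unless SETH fails, no algorithm decides in time $O(n^{k-2-\varepsilon})$ whether an acyclic update flow network with $k$ flow pairs has a valid update sequence with at most a given number of rounds. This holds even for unit demands and capacities in $\{1,2\}$.
\end{theorem}

Let $C_1\wedge\dots\wedge C_M$ be a CNF formula, and put $d=k-2$. After padding, split its variables into $d$ groups, each with $N=2^{\lceil\nu/d\rceil}$ assignments. Put $H=dN+2$, and identify the assignments of group $i$ with the numbers in
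\[
I_i=\{(i-1)N+2,\dots,iN+1\}.
\]
We first build clauses over $[H]$ and then a network. A \emph{chain} is a list of fresh variables with the clauses $c_1<c_2<\cdots$.

\begin{enumerate}
\item \textbf{Selector gadgets:} For each $i\in[d]$, take a variable $\tau_i$. Add a chain of $(i-1)N+1$ variables whose last one must be less than $\tau_i$. Add a chain of $H-iN-1$ variables whose first one must exceed $\tau_i$. These clauses can be satisfied exactly if $\tau_i\in I_i$.

\item \textbf{Formula gadgets:} For each $C_j$, take a chain $c_1,\dots,c_{H-d+1}$. For each $i$ and each $h\in I_i$ that makes no literal of $C_j$ true, add a fresh \emph{helper} $u$ of $c_{h-i+1}$ and the two clauses
\[
\min\{c_{h-i+1},u\}<\tau_i<\max\{c_{h-i+1},u\}.
\]
This is the example of Section~\ref{sec:example}. For $1<\tau_i<H$, a suitable $u$ exists exactly if $c_{h-i+1}\ne\tau_i$.

\item \textbf{Flows:} Every variable becomes a block of demand $1$. Flow $i\le d$ has the single block $\tau_i$. List the chain variables, chain after chain, and assign them alternately to flows $d+1$ and $d+2$. The helpers of a variable $c$ go to the one of these two flows that does not contain $c$, between the predecessor and the successor of $c$.

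List the clauses correspondingly. For each $c$, first take the clause joining it to its predecessor and its selector clause, if present. Then take the clauses of its helpers, one helper at a time. In every flow, all clauses of a block now precede those of the next block.

\item \textbf{Edges and capacities:} For each clause $\min A<\max B$, create an edge with fresh ends and capacity $|A|+|B|-1$. The old segment of a block passes, in list order, through the edges of the clauses that have it in $A$. Its new segment passes through those that have it in $B$. All connections are private paths with two edges of capacity $1$. Consecutive blocks meet in a private vertex, and each flow starts in $s$ and ends in $t$.
\end{enumerate}

The network has size $O(MN)$. It is acyclic, since all paths follow the list of clauses. The old and the new paths respect the capacities, and the edge of a clause is overloaded only by all of $A\cup B$ together. Every segment has an inner vertex. By Lemma~\ref{lem:clauses}, with all values shifted by one, $H+2$ rounds suffice exactly if our clauses have a solution in $[H]$.

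\begin{lemma}\label{lem:gadget}
Let $\tau_i\in I_i$ for all $i$. The gadget of $C_j$ can be satisfied if and only if some assignment $\tau_i$ makes a literal of $C_j$ true.
\end{lemma}
\begin{proof}
Suppose that $\tau_i$ does. Let the chain enumerate $[H]\setminus\{\tau_{i'}:i'\ne i\}$ in increasing order. It avoids all other selectors. It takes the value $\tau_i$ at index $\tau_i-i+1$, where this is not forbidden.

Suppose that no $\tau_i$ does, and that the gadget is satisfied. The difference $\delta(h)=c_h-h$ is nondecreasing and lies between $0$ and $d-1$. The indices $h_i=\tau_i-i+1$ are nondecreasing in $i$. The constraint $c_{h_i}\ne\tau_i$ says that $\delta(h_i)\ne i-1$. By induction, $\delta(h_i)\ge i$ for all $i$, which is impossible for $i=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:gadget}, $H+2$ rounds suffice exactly if the formula is satisfiable. We may assume $\varepsilon<1$. An algorithm with running time $O(n^{d-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/d)\nu}(M\nu)^{O(1)}$, contradicting SETH.
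\end{proof}

\section{Optimal Scheduling in Networks with Cycles}\label{sec:cyclic}

For completeness, we describe a case in which the two-flow theorem extends to any number of flows without global acyclicity. Call an edge \emph{critical} if the total demand of the pairs that use it exceeds its capacity. With two flows, every critical edge is left by one block and entered by one block.

\begin{theorem}\label{thm:onesided}
Let all flow pairs be acyclic. Suppose that every critical edge is entered by only one block, or that every critical edge is left by only one block. Then a shortest valid update sequence can be found, or infeasibility reported, in time linear in the total length of the paths. Here $k$ may be part of the input, and updates without effect are not listed.
\end{theorem}
\begin{proof}
Exchanging old and new paths and reversing time reduces the second case to the first. In rounds $r=1,2,\dots$, switch every remaining block whose entered critical edges have enough room after the earlier rounds. Blocks with the clause $1<b$ must skip round $1$. No edge is overloaded, since no two blocks enter the same critical edge.

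Before its entering block switches, the room on a critical edge only grows. By induction on $r$, a block that switches in round $r$ of any valid sequence has therefore switched by round $r$ in ours. So if a round $r\ge2$ switches nothing while blocks remain, the instance is infeasible. Otherwise the least $\ell$ that accommodates our rounds and the clauses $b<\ell$ is optimal. Keeping the room of each edge, and for each block the number of edges it waits for, gives linear time.
\end{proof}

\section{Related Work}\label{sec:related}

Foerster, Schmid and Vissicchio~\cite{survey} survey consistent network updates. Blocks were introduced by Amiri, Dudycz, Schmid and Wiederrecht~\cite{dags}, who decide feasibility on acyclic networks in time $2^{O(k\log k)}n$. They also prove NP-hardness for two flows in general graphs, and on acyclic networks when $k$ is unbounded. The work closest to ours is~\cite{short}, which minimizes the number of rounds for two acyclic pairs and proves NP-hardness for six. Ceylan, Chatterjee, Schmid and Svoboda~\cite{ceylan} lower six to three, and find feasible schedules in time that is fixed-parameter tractable in $k$ and the treewidth. Henzinger, Paz, Pourdamghani and Schmid~\cite{augment} shorten schedules by allowing some overload.

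Our results differ from these in two ways. (1) We minimize the number of rounds, with exact capacities, for every fixed $k$ on acyclic networks. (2) We show that, under SETH, the parameterized algorithms of~\cite{dags,ceylan} have no analogue for shortest schedules. Indeed, each cut of a topological order is crossed by at most $2k$ edges, so the networks of Theorem~\ref{thm:lower} have treewidth $O(k)$.

Our problem is related to the colouring of mixed graphs, where the constraints are $x<y$ and $x\ne y$. Lauerbach, Junosza-Szaniawski, Sieper and Wolff~\cite{mixed} show that this problem is polynomial for fixed treewidth and W[1]-hard for pathwidth.

Several of our tools are standard. Zones come from the verification of timed systems~\cite{dill}. Lemma~\ref{lem:oracle} combines range trees~\cite{bentley} with the logarithmic method of Bentley and Saxe~\cite{saxe}. Splitting the variables of a formula into groups is the usual route to SETH lower bounds, going back to Williams~\cite{williams}. The proof of Theorem~\ref{thm:onesided} is the earliest-start argument for AND/OR precedence constraints; see M\"ohring, Skutella and Stork~\cite{andor}.

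\section{Conclusion and Future Work}\label{sec:conclusion}

For every fixed $k\ge3$, shortest congestion-free schedules on acyclic networks can be computed in time $\Ot(n^{k-2})$, and this exponent is optimal under SETH. We have not optimized the logarithmic factors, whose exponent grows quickly with $k$. It remains open whether three flows can be handled in strictly linear time. Our lower bound uses schedules of nearly linear length, so we also do not know whether $n\ell^{k-3}$ is the right bound when $\ell$ is much smaller than $n$.

\end{document}
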